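# Which Morphological Cascades Can Be Learned? A Classification of Networks with One Shared Template

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single dilation layer can be trained from input-output image pairs in a few passes. We ask which fixed cascades of dilations and erosions, all using one unknown invariant template, can also be learned. After the standard cancellations, let the cascade consist of $m$ runs of equal operations, and let the first longest run be number $d$. If $m=1$, its output can be predicted in polynomial time. If $m\ge2$, distribution-free prediction is at least as hard as it is for Boolean formulas of depth $\max(2,d)$, although the learner sees entire output images. For boolean images and templates it is no harder than for depth $m$. Hence, assuming local pseudorandom generators with polynomial stretch, a cascade is predictable exactly when $m=1$. Unless the cascade cancels to one layer, finding a boolean template that recalls the training data is NP-complete. For these cascades we also prove, with no assumption, that a rule storing $S$ bits needs $\Omega(P/S)$ passes through $P$ training pairs. All lower bounds are worst-case and let the template size grow.

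## 1. Introduction

A node of a morphology neural net adds weights to its inputs and takes a maximum. Davidson and Hummer [4] gave learning rules for a net that computes one dilation. Their most general rule recalls $P$ training pairs perfectly after $3P-2$ presentations. They also built the opening from two layers with a common template, noted that convergence of the rule in [5] for that net was unproved, and proposed cascades as the next nets to be studied. In this paper we ask *which* cascades admit a good learning rule of any kind.

There are two things that one may want from a rule. It may *predict* the output on a new image, by any means. Or it may *fit* the data, that is, find a template with which the cascade recalls every pair. We show that these tasks divide the cascades into three classes:

1. Those that cancel to one layer are easy to predict and to fit.
2. Those that cancel to two or more equal layers are easy to predict, but hard to fit.
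3. All others are hard to fit, and at least as hard to predict as formulas in disjunctive normal form (DNF).

In the third class the lower bound increases with the alternation of the cascade. For the boolean alternating sequential filter of order $k$, prediction lies between that of formulas of depth $2k$ and of depth $2k+1$. The lower bounds concern arbitrary data and templates of growing size.

The main obstacle is that the teacher supplies a whole image. An opened image, for instance, is a union of copies of the unknown template, so it may give the template away. We overcome this with a background image on which an invariant template behaves like a *variant* one on a prescribed graph. Every pixel outside the graph is known in advance.

The closest earlier results are the following. Jerrum [9] showed that translation-closed monomials are hard to learn by hypotheses of the same form; there an example carries a one-bit label. Abboud, Fischer, Safier and Wallheimer [1] proved that it is NP-complete to decide whether a set of integers has the form $B+B$. This is the fitting problem for two dilations of a one-point image. They use Sidon sets, a step that confines the unknown set, and masks that hide unwanted sums, and our construction has counterparts of all three. Their problem has no erosion layers and does not concern prediction. Kirszenberg et al. [11] observed that smooth layers which learn dilations can fail on openings and closings, and Blusseau [2] analyzed obstacles to gradient training. Our bounds are not tied to a training method.

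Section 2 defines cascades and the two tasks. Section 3 constructs the background image. Section 4 applies it to obtain the classification, and Section 5 states what remains open.

## 2. Cascades and their relation to neural nets

An *image* is a real function on $\mathbb Z/N\mathbb Z$, so templates wrap around the boundary. An invariant *template* is a vector $\mathbf t=(t_0,\dots,t_n)$, with $n<N$ and entries in $\mathbb R\cup\{-\infty\}$, not all $-\infty$. The dilation and erosion are

$$\delta\mathbf a(x)=\bigvee_b\big(\mathbf a(x-b)+t_b\big),\qquad \varepsilon\mathbf a(x)=\bigwedge_b\big(\mathbf a(x+b)-t_b\big).\tag{2.1}$$

In the *boolean* case, images have values $0$ and $1$, and weights are $0$ or $-\infty$. We then identify an image with a set $A$ and a template with its support $B\subseteq\{0,\dots,n\}$, so that

$$\delta A=A+B,\qquad \varepsilon A=\{x:x+B\subseteq A\}.$$

We write $kB$ for the $k$-fold sum $B+\dots+B$, with $0B=\{0\}$. Intervals are sets of integers.

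A *cascade* is a nonempty word $W$ in the letters $\mathsf D$ and $\mathsf E$. It denotes the net that applies $\delta$ and $\varepsilon$ in that order, from left to right, always with the same template. Thus $\mathsf{ED}$ is the opening.

The map $\mathbf a(x)\mapsto-\mathbf a(-x)$ exchanges $\delta$ and $\varepsilon$ without changing the template. So does its boolean version $A\mapsto\{x:-x\notin A\}$. We call this *duality*. It converts a training pair for $W$ into an equivalent pair for the word with the letters exchanged, and it may be used separately for each pair that we construct.

The operations (2.1) form an adjunction [8]. Hence they are increasing, $\mathsf{DE}$ dominates the identity, and

$$\mathsf D^k\mathsf E^k\mathsf D^k=\mathsf D^k,\qquad \mathsf E^k\mathsf D^k\mathsf E^k=\mathsf E^k\tag{2.2}$$

as transforms. A *run* is a maximal block of equal letters. Whenever an interior run is no longer than either neighbor, (2.2) shortens the word. When this is no longer possible we call the word *reduced*. Its run lengths then satisfy

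$$r_1<\dots<r_d\ \ge\ r_{d+1}>\dots>r_m\tag{2.3}$$

for some $1\le d\le m$. **From now on $W$ is a fixed reduced word**, of length $L$. Constants and degrees of polynomials may depend on $W$.

We assign a *level* to each stage of the computation: $\mathsf D$ raises it by one and $\mathsf E$ lowers it by one. The initial level $\ell_0$ may be chosen freely. Run $j$ ends at time $\tau_j=r_1+\dots+r_j$ on level $\ell_j$, and $\tau_0=0$. Three facts follow from (2.3):

- For $j\le d$, level $\ell_j$ is first reached at time $\tau_j$.
- For $j<d$, all levels visited before time $\tau_j$ lie strictly between $\ell_j$ and $\ell_{j+1}$.
- All levels visited lie in the closed interval between $\ell_{d-1}$ and $\ell_d$.

A template *fits* a pair of images if $W$ maps the first to the second. The cascade is *predictable* if there is an algorithm with the following property. It receives $n$, $N$, a number $\eta>0$, independent inputs from an arbitrary unknown distribution together with their outputs under an unknown template, and one further input from that distribution. It returns the correct output image with probability at least $1-\eta$, in time polynomial in the image size and $1/\eta$.

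A *depth-$j$ formula* has $j$ alternating layers of AND and OR gates of any fan-in, with literals at the leaves. Its predictability is defined in the same way, with time polynomial in a bound on the size and the number of variables. The type of the top gate is immaterial, since labels can be complemented. Depth 2 is DNF. Our reductions are prediction-preserving in the sense of Pitt and Warmuth [12].

We close this section with some instances of the results to be proved.

| cascade | $m$ | $d$ | prediction | fitting |
|---|---|---|---|---|
| $\mathsf D$ | 1 | 1 | polynomial | polynomial |
| $\mathsf D^2\mathsf E\mathsf D^2=\mathsf D^3$ | 1 | 1 | polynomial | NP-complete |
| $\mathsf{ED}$ | 2 | 1 | equivalent to DNF | NP-complete |
| $\mathsf E\mathsf D^2\mathsf E^3$ | 3 | 3 | equivalent to depth 3 | NP-complete |
| $\mathsf E\mathsf D^2\mathsf E^3\cdots\mathsf D^{2k}\mathsf E^k$ | $2k+1$ | $2k$ | between depths $2k$ and $2k+1$ | NP-complete |

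**Figure 1.** Boolean cascades. The last row is the alternating sequential filter, which opens and then closes by $B,2B,\dots,kB$ in turn.

## 3. The theory of simulation by invariant templates

In this section we show that an invariant template can imitate a variant one. We work on $\mathbb Z$ and put $\lambda=2L$. Every input that we construct will be constant outside $[-6\lambda n,6\lambda n]$, with the same value on both sides. A layer widens the nonconstant part by at most $n$ on each side, so all our computations are unchanged on a circle with $N=16\lambda n$ pixels.

For a set $U\subseteq\{0,\dots,n\}$ of *offsets* and $v\in\mathbb Z^U$, write

$$\pi v=\sum_u v_u\,u,\qquad \operatorname{lev}v=\sum_u v_u,\qquad \|v\|=\sum_u|v_u|.$$

Let $e_u$ be the unit vectors. Vectors are ordered coordinatewise, and $X_k$ denotes the part of a set $X\subseteq\mathbb Z^U$ on level $k$.

**Lemma 1.** *Given $s\ge4$, one can find in time polynomial in $s$ an integer $n$, polynomial in $s$, and a set $U$ of $s$ offsets such that:*

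*i. $\{0,n\}\subseteq U\subseteq\{0,n\}\cup(n/2,3n/4]$.*

*ii. Two vectors of norm at most $80\lambda$ with the same level and the same image under $\pi$ are equal.*

**Proof.** Let $K=160\lambda$ and $n=4K(2s+1)^K+4$. Start with $0$ and $n$, and add elements $u$ of $(n/2,3n/4]$ one at a time. Avoid every equation $cu=\pi v$, where $1\le c\le K$ and $v$ is a vector of norm at most $K$ on the earlier offsets. This excludes at most $K(2s+1)^K<n/4$ values. Two vectors as in (ii) therefore agree in all coordinates except possibly coordinate $0$. Their common level determines that coordinate. □

Choose two further offsets $y,z\in U$, and put $F=\{0,n,y,z\}$ and $V=U\setminus F$. A template is *admissible* if $F\subseteq B\subseteq U$.

A *diagram* is a set $\Gamma\subseteq\mathbb Z^U$ of vectors that are supported on $V$ and have norm at most $\lambda$. It is required to be *convex*: if $v\le w\le v'$ and $v,v'\in\Gamma$, then $w\in\Gamma$. An admissible $B$ gives $\Gamma$ an arc $v\to v+e_b$ whenever both ends are in $\Gamma$ and $b\in B$.

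A *state* on level $k$ is a subset of $\Gamma_k$, whose points are said to be *on*. The dilation $\delta_\Gamma$ turns on those points of the next higher level that have some in-neighbor on. The erosion $\varepsilon_\Gamma$ turns on those points of the next lower level all of whose out-neighbors are on. In particular, it turns on the points of that level that have no out-neighbor.

**Theorem 1.** *From a diagram $\Gamma$ one can compute in polynomial time sets $J_k\subseteq\mathbb Z$, for $|k|\le\lambda$, that are disjoint from $\pi\Gamma_k$ and contain every integer outside $[-6\lambda n,6\lambda n]$. For every admissible $B$, every $-\lambda\le k<\lambda$, and all states $Y\subseteq\Gamma_k$ and $Y'\subseteq\Gamma_{k+1}$,*

$$\delta(J_k\cup\pi Y)=J_{k+1}\cup\pi\delta_\Gamma Y,\qquad \varepsilon(J_{k+1}\cup\pi Y')=J_k\cup\pi\varepsilon_\Gamma Y'.\tag{3.1}$$

Note that the background $J_k$ does not depend on $B$.

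**Proof.** Let $G=(\Gamma+\mathbb N^U)\setminus\Gamma$, where $0\in\mathbb N$. By convexity, $G+\mathbb N^U\subseteq G$. Define

$$H^+=\{v\in G:v_0=v_y=0\}+\mathbb Ze_0+\mathbb Ne_y,$$
$$H^-=\{v\in G:v_n=v_z=0\}+\mathbb Ze_n+\mathbb Ne_z.$$

Both sets are closed under adding any $e_u$, and both are disjoint from $\Gamma$. Also $G\subseteq H^+\cup H^-$. Indeed, let $v\in G$. If $v_n=v_z=0$, then $v\in H^-$. Otherwise, erasing coordinates $0$ and $y$ leaves a vector of $G$, so $v\in H^+$.

Now put

$$J_k^+=\pi H_k^+\cup[5\lambda n,\infty),\qquad J_k^-=\pi H_k^-\cup(-\infty,(k-5\lambda)n],\qquad J_k=J_k^+\cup J_k^-.$$

We have $J^+_{k+1}=J^+_k$, $J^-_{k+1}=J^-_k+n$, and $J_k+U\subseteq J_{k+1}$. Since $0,n\in B$, it follows that

$$J_k+B=J_{k+1}.\tag{3.2}$$

*Step 1: size estimates.* Let $v\in H^+\cup H^-\cup\Gamma$ have level $k$, with $|k|\le\lambda$. Write $v=\gamma+\sigma$ with $\gamma\in\Gamma$. Here $\sigma$ is nonnegative, except possibly in coordinate $0$ when $v\in H^+$, or in coordinate $n$ when $v\in H^-$. Using the identity $kn-\pi v=\sum_u v_u(n-u)$ for the second inequality, we get

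$$\pi v\ge-\lambda n\ \text{ on }H^+\cup\Gamma,\qquad \pi v\le2\lambda n\ \text{ on }H^-\cup\Gamma.\tag{3.3}$$

Suppose also that $|\pi v|\le6\lambda n$. Then $|\pi\sigma|\le7\lambda n$ and $|\operatorname{lev}\sigma|\le2\lambda$. Let $\rho$ be the sum of the coordinates of $\sigma$ other than the exceptional one. By Lemma 1(i),

$$\rho n/2\le\pi\sigma\ \text{ for }v\in H^+,\qquad \rho n/4\le n\operatorname{lev}\sigma-\pi\sigma\ \text{ for }v\in H^-.$$

Thus $\rho\le36\lambda$, and

$$\|v\|\le\lambda+2\rho+2\lambda\le75\lambda.\tag{3.4}$$

So $J_k$ can be computed by listing polynomially many vectors. By Lemma 1(ii), $\pi$ is injective on $\Gamma_k$, and $\pi\Gamma_k$ is disjoint from $J_k$.

*Step 2: if $x+F\subseteq J_{k+1}\cup\pi\Gamma_{k+1}$ and $x\notin J_k$, then $x\in\pi\Gamma_k$.* We have $x\notin J^+_{k+1}$ and $x+n\notin J^-_{k+1}$. By (3.3), $x\le2\lambda n$ and $x+n\ge-\lambda n$. The four points of $x+F$ therefore lie in $[-3\lambda n,3\lambda n]$, which misses both half-lines.

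Each $x+f$, $f\in F$, is thus $\pi v^f$ for some $v^f\in H^+\cup H^-\cup\Gamma$ on level $k+1$. By (3.4) and Lemma 1(ii), the four vectors $v^f-e_f$ coincide. Call this vector $v$, so that $x=\pi v$.

Taking $f=0$ shows that $v_y,v_z\ge0$ and that the $V$-part of $v$ dominates a vector of $\Gamma$. If $v_0<0$, then $v+e_y$ can only belong to $H^+$. Since $v_y\ge0$, this gives $v\in H^+$, contrary to $x\notin J_k$. In the same way, $v_n<0$ would give $v+e_z\in H^-$ and then $v\in H^-$. Hence $v\in\Gamma+\mathbb N^U$. As $G\subseteq H^+\cup H^-$, we conclude that $v\in\Gamma_k$.

*Step 3.* For $v\in\Gamma_k$ and $b\in B$, either $v\to v+e_b$ is an arc, or $v+e_b\in G$ and so $\pi v+b\in J_{k+1}$. Together with (3.2), this gives the first equation of (3.1). By (3.2) and Step 2, the erosion in the second equation lies between $J_k$ and $J_k\cup\pi\Gamma_k$. The same alternative shows that it contains $\pi v$ exactly when all out-neighbors of $v$ are in $Y'$. □

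From now on we may run $W$ on a diagram. Theorem 1 converts the initial and final states into a pair of boolean images of polynomial size.

## 4. Examples of applications

We consider four examples. The first contains the positive results. The second determines the logical depth of a cascade, and the last two give the lower bounds for prediction and for fitting.

**Example 1. Cascades with One Run.** By duality take $W=\mathsf D^L$. This is a single dilation by a template $\mathbf t^{(L)}$ with offsets $0,\dots,Ln$. Given training pairs $(\mathbf a^k,\mathbf c^k)$, set

$$w_i=\bigwedge_{k,x}\big(\mathbf c^k(x)-\mathbf a^k(x-i)\big),\qquad 0\le i\le Ln.\tag{4.1}$$

This is the invariant rule of [4] on a larger neighborhood, without its threshold step. The next theorem combines the argument of [4] with the usual leave-one-out estimate [7].

**Theorem 2.** *Let $m=1$. Then $W$ is predictable, for grayscale as well as boolean data. If $L=1$, a fitting template, when one exists, can be found in one pass. For boolean templates this takes $n+1$ bits of storage.*

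**Proof.** We have $t^{(L)}_i\le w_i\le\mathbf c^k(x)-\mathbf a^k(x-i)$. So dilation by $\mathbf w$ recalls every training pair.

Given $P+1$ independent pairs, choose for each $i$ one pair that attains the minimum in (4.1). Omitting any other pair leaves $\mathbf w$ unchanged, so the omitted pair is predicted correctly. By symmetry, the error probability after $P$ pairs is at most $(Ln+1)/(P+1)$.

If $L=1$, then $\mathbf w$ itself fits. In the boolean case $\{i:w_i\ge0\}$ fits, because it contains every fitting template and its dilations do not exceed the outputs. □

**Example 2. Cascades that Evaluate Formulas.** Fix $1\le h\le m$, and choose levels so that $\ell_h=0$. Take a rooted tree whose leaves all have depth $h$. A node of height $j\ge1$ is an OR gate if run $j$ consists of dilations, and an AND gate otherwise. The *neutral value* of an OR gate is $0$, and that of an AND gate is $1$.

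Give each nonroot node $c$ its own offset $b_c\in V$. We consider admissible templates $B$ that contain $b_c$ for every nonroot gate. The offsets of the leaves are optional. For leaf values $\xi$, let $\Phi_B(\xi)$ be the value of the formula after the leaves with $b_c\notin B$ are deleted. A gate with no inputs takes its neutral value.

Place the root at $0\in\mathbb Z^U$. If a node $v$ of height $j$ is at $x_v$, place its child $c$ at

$$x_c=x_v+(\ell_{j-1}-\ell_j)e_{b_c}.$$

A node of height $j$ then lies on level $\ell_j$. Let $S_c$ be the lattice segment from $x_v$ to $x_c$, and let $T$ be the union of these segments.

At any node, the segments all lead upward or all lead downward, and different segments use different coordinates. So two points of $T$ that share no segment differ by a vector with coordinates of both signs. Hence $T$ is convex, and it is a diagram.

The initial state is defined as follows. Each leaf $c$ receives $\xi_c$. For each nonroot gate $c$ of height $j$ with $r_j\le r_{j+1}$, the point of $S_c$ on level $\ell_0$ receives the neutral value of $c$. All other points are off. The point just named is interior to $S_c$, unless $j=1$ and $r_1=r_2$. In that case it is the parent of $c$, and all siblings assign it the same value.

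**Lemma 2.** *At time $\tau_h$ the root of $T$ has the value $\Phi_B(\xi)$.*

**Proof.** Let $c$ be a nonroot gate of height $j$ with $r_j\le r_{j+1}$, so that $j\le d$. We first show that at time $\tau_{j-1}$ the point of $S_c$ on the current level has the neutral value of $c$. For $j=1$ this is the initialization.

For $j\ge2$, all earlier levels are strictly between $\ell_{j-1}$ and $\ell_j$, so they meet $S_c$ in interior points. An interior point has one in-neighbor and one out-neighbor, and each layer simply copies the value to it. This also covers time $\tau_{j-1}$, unless $r_j=r_{j+1}$. In that case the last step arrives at the parent of $c$ and performs the parent's operation. It passes on the neutral value of $c$, since $1$ decides an OR and $0$ decides an AND.

Now we show by induction that each node $v$ of height $j$ has its correct value at time $\tau_j$. Run $j$ takes the OR, or the AND, of the values at time $\tau_{j-1}$ at the far ends of the directed paths of length $r_j$ into, or out of, $x_v$. Such a path stays in one segment. The far ends are the children whose offsets are in $B$ and, if $v$ is not the root and $r_j\le r_{j+1}$, one point of $S_v$. That point is neutral. □

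We use Håstad's hierarchy theorem [6]. For each $m\ge2$, some functions with polynomial-size formulas of depth $m$ have no polynomial-size AND/OR circuits of depth $m-1$.

**Theorem 3.** *Each output pixel of the boolean cascade $W$ is a polynomial-size formula of depth $m$ in the input pixels. For $m\ge2$, the size cannot be kept polynomial for all templates with circuits of depth $m-1$. In particular, nets with fewer than $m$ boolean dilation and erosion layers need superpolynomially many nodes, even with unrelated variant templates.*

**Proof.** A run is one OR or one AND of at most $Ln+1$ pixels, which gives the first claim. For the second, apply Lemma 2 with $h=m$ to Håstad's formula or its complement, with all offsets in $B$. Each pixel of the input image is a constant or a literal, and output pixel $0$ is the value of the formula. □

Thus $m$ depends only on the transform, and not on how the word was reduced.

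**Example 3. Prediction from Entire Images.** In Example 2, the other output pixels may reveal intermediate gate values or the template itself. The next two lemmas remove this information.

First let $d\ge2$. By duality, assume that run $d$ consists of dilations. Take the tree of Example 2 with $h=d$, and one more offset $g\in B\cap V$. Put

$$\Gamma=T-\{0,1,\dots,L\}e_g.$$

This is a product of convex sets, so it is a diagram. Initialize $T$ as before, and leave the rest of $\Gamma$ off. Define $\Gamma^1=\Gamma$ and $\Gamma^0=\{w\in\Gamma:w\not\le0\}$.

**Lemma 3.** *The final state is $\Gamma^\beta_{\ell_m}$, where $\beta=\Phi_B(\xi)$. The two possible final states are different, and neither depends on $B$ or $\xi$.*

**Proof.** For an OR gate $v$ of height $j$, let

$$\Delta_v=\{w\in\Gamma\setminus T:w\le x_v\}.$$

We claim that no point of $\Delta_v$ is on before time $\tau_j$. This holds initially. A dilation preserves it, because in-neighbors of points of $\Delta_v$ are in $\Delta_v$.

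An erosion occurs before time $\tau_j$ only if $j\ge2$, and then the offsets of all segments at $v$ are in $B$. Such an erosion ends on a level at most $\ell_j-2$. A point of $\Delta_v$ on that level has the form $w=x_v-ae_b-ie_g$, where $b$ is the offset of a segment at $v$, $a\ge0$, $i\ge1$, and $a+i\ge2$. It has an out-neighbor in $\Delta_v$, namely $w+e_b$ if $a\ge1$, and $w+e_g$ otherwise. So it is off, and the claim follows.

The proof of Lemma 2 now applies to $\Gamma$. Points of $T$ have no new out-neighbors, so only two uses of dilation need checking.

- An interior point of $S_c$, for a gate $c$ of height $j$, has one new in-neighbor. It lies in $\Delta_v$, where $v$ is the upper end of $S_c$, an OR gate of height at least $j$. So it is off at the times used in that proof.
- The new paths of length $r_j$ into an OR gate $v$ of height $j$ start in $\Delta_v$, which is off at time $\tau_{j-1}$.

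Hence the root has value $\beta$ at time $\tau_d$. It is the only point of $\Gamma$ on level $0$, so the state is then $\Gamma^\beta_0$.

All later levels lie in $[-L,0]$. We show that the state on each of them is $\Gamma^\beta_k$. The set $\Gamma^\beta$ is closed under taking out-neighbors. Each $w\in\Gamma^\beta$ above level $-L$ has the in-neighbor $w-e_g\in\Gamma^\beta$. Therefore $\delta_\Gamma\Gamma^\beta_k=\Gamma^\beta_{k+1}$.

Next, each $w\in\Gamma$ with $w\le0$ and $w\ne0$ has an out-neighbor $\le0$, since $g$ and the offsets at the root are in $B$. Together with closure under out-neighbors, this gives $\varepsilon_\Gamma\Gamma^\beta_{k+1}=\Gamma^\beta_k$.

Finally, $\ell_me_g$ belongs to $\Gamma^1$ and not to $\Gamma^0$. □

Now let $d=1$ and $m\ge2$. By duality, assume that the last run consists of dilations. Put $q=r_m$ and $\ell_m=0$. By (2.3), either $r_{m-1}>q$, or else $m=2$ and $r_1=q$.

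Take distinct offsets $b_1,\dots,b_s\in B\cap V$, and disjoint subsets $Z_1,\dots,Z_s$ of the rest of $V$. Put $x_i=-qe_{b_i}$. Let $\Gamma$ consist of the segments from each $x_i$ to $0$, and the *long segments*

$$x_i+\{0,\dots,L\}e_u,\qquad u\in Z_i.$$

It is convex for the same reason as $T$. The initial state is $\{0\}$ if $r_{m-1}=q$, and is empty otherwise.

**Lemma 4.** *The final state is $\{0\}$ if $B\cap Z_i=\emptyset$ for some $i$, and is empty otherwise.*

**Proof.** If $u\in B\cap Z_i$, then no point of the long segment of $u$, including $x_i$, is ever on. A dilation preserves this property because all in-neighbors lie on the same segment. An erosion preserves it because the levels never exceed $L-q$, so the point being computed has an out-neighbor on the segment.

If $B\cap Z_i=\emptyset$, the only directed paths from $x_i$ run toward $0$, and have length at most $q$. Then $x_i$ is on at time $\tau_{m-1}$. This holds vacuously if $r_{m-1}>q$, and by the initialization if $r_{m-1}=q$.

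The last run therefore turns on $0$ exactly when some $Z_i$ misses $B$. The other points on level $0$ belong to long segments. Those with $u\in B$ are off by the first paragraph. Those with $u\notin B$ have no in-neighbor, so they are off after the last dilation. □

**Theorem 4.** *Let $m\ge2$, and let images and templates be boolean.*

*i. If $W$ is predictable, so are formulas of depth $\max(2,d)$.*

*ii. If formulas of depth $m$ are predictable, so is $W$.*

*iii. If only output pixel $0$ is supplied and requested, then $W$ is predictable if and only if formulas of depth $m$ are.*

**Proof.** Proof of i. Let $s$ bound the size of the unknown formula and its number of variables.

Suppose that $d\ge2$. Use the tree in which each gate above height $1$ has $s$ children, and each gate of height $1$ has one leaf for every literal. After repeating subformulas as needed, and complementing if the top gate has the wrong type, the unknown formula is $\Phi_B$ for some $B$. By Lemma 3 and Theorem 1, an assignment and its label can be converted into a correct pair of images without knowledge of $B$. The predicted image reveals the label of a new assignment.

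Suppose that $d=1$. Use an offset $b_i$ for each term $i$ of the unknown DNF, and an offset $u_{i,l}$ for each term $i$ and literal $l$. Let $B$ consist of $F$, the $b_i$, and those $u_{i,l}$ for which $l$ occurs in term $i$. Given an assignment, put

$$Z_i=\{u_{i,l}:l\text{ is false}\}.$$

Term $i$ is true exactly when $B\cap Z_i=\emptyset$. By Lemma 4, the output image is $J_0\cup\{0\}$ or $J_0$ according to the label. The background depends on the assignment but not on $B$, so the conversion is again possible.

Proof of ii. By Theorem 3, each of the $N$ output pixels can be predicted with error probability $\eta/N$.

Proof of iii. One direction follows from Theorem 3. For the other, use the tree of part (i) with height $m$, and apply Lemma 2. □

Parts (i) and (ii) give an exact equivalence whenever $m=2$ or $d=m$. Part (i) also applies to grayscale cascades, since boolean data are a special case.

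Daniely and Vardi [3, Theorem 3.1] proved that DNF is not learnable in polynomial time under the following assumption on local pseudorandom generators. For each constant $\alpha>1$ there is a predicate on a constant number of bits with this property: its values on $\nu^\alpha$ random public tuples of $\nu$ secret random bits cannot be distinguished from uniform bits, in polynomial time, with advantage greater than $1/3$. A predictor gives a learner in their sense by Markov's inequality. Theorems 2 and 4 therefore yield the following.

**Corollary.** *Under this assumption, a boolean or grayscale cascade is predictable if and only if $m=1$.*

**Example 4. Fitting the Template.** Here the template is an arbitrary nonempty subset of $\{0,\dots,n\}$, so admissibility must be enforced by the data.

**Lemma 5.** *Let $L\ge2$. Given $\nu$, one can construct in polynomial time $O(\nu)$ fixed pairs of boolean images, of size polynomial in $\nu$, whose fitting boolean templates correspond bijectively to the assignments of $\nu$ variables. For any nonempty clause, one can construct in polynomial time one more pair, which such a template fits exactly when its assignment satisfies the clause.*

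**Proof.** Let $V$ consist of one offset for each literal and $L+1$ auxiliary offsets. We use four kinds of pairs. In (a), (b) and (c), the lowest level visited is numbered $0$.

*(a) Forcing $0,n\in B$.* By duality let the first letter be $\mathsf E$, so that $p=\ell_0\ge1$. Deleting a factor $\mathsf{DE}$ can only shrink the output. It does not change the first, last, or lowest level. Repeated deletion leads to $\mathsf E^p\mathsf D^{\ell_m}$, and so

$$\text{the output is nonempty whenever the input contains a translate of }pB.\tag{4.2}$$

Take the pair $([0,pn-1],\emptyset)$. If $\max B-\min B<n$, it is not fitted, by (4.2). If $0,n\in B$, then by induction the image on level $k$ is contained in $[0,kn-1]$. It is empty on level $0$ and stays empty.

*(b) Given $0,n\in B$, forcing $B\subseteq U$.* By duality let the last letter be $\mathsf D$. Put $I_k=U\cup[n,(k+2)n]$, and take the pair $(I_{\ell_0},I_{\ell_m})$.

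Suppose that $B\subseteq U$. A sum of two nonzero offsets exceeds $n$, so $\delta I_k=I_{k+1}$. If $x,x+n\in I_{k+1}$, then $x\in I_k$, so also $\varepsilon I_{k+1}=I_k$. The pair is fitted.

Conversely, suppose that the pair is fitted. All intermediate images lie in $[0,\infty)$, and the output contains $0$. So the image before the last dilation contains $0$, and $B\subseteq I_{\ell_m}\cap[0,n]=U$.

*(c) Given (a) and (b), forcing $B\cap Z\ne\emptyset$, where $Z\subseteq U\setminus\{0,n\}$.* Orient the word as in (a), and take the pair $(p(U\setminus Z),\emptyset)$. If $B$ misses $Z$, it is not fitted, by (4.2).

Let $b\in B\cap Z$. We claim that the image on level $k$ is contained in $kU\setminus\{kb\}$, which is empty for $k=0$. By Lemma 1(ii), this holds initially and is preserved by a dilation. For an erosion, suppose that $x$ and $x+b$ both lie in $(k+1)U\setminus\{(k+1)b\}$. Write $x=\pi\sigma$ and $x+b=\pi\sigma'$, with $\sigma,\sigma'\ge0$ on level $k+1$. Lemma 1(ii) gives $\sigma+e_b=\sigma'+e_0$, so $\sigma'_b\ge1$. Hence $x=\pi(\sigma'-e_b)\in kU$, and $x\ne kb$. This proves the claim.

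Using (c) with singletons, we force $B$ to be admissible and to contain the auxiliary offsets.

*(d) Forbidding two literal offsets $u,u'$ from both being in $B$.* There are three cases.

- If $m=1$, take $W=\mathsf D^L$ and the diagram $\{ie_u+je_{u'}:0\le i<L,\ 0\le j\le1\}$. Start from $\{0\}$ on level $0$. The final state is empty exactly when $u,u'$ are not both in $B$.
- If $m\ge2$ and $d=1$, use Lemma 4 with $Z_1=\{u\}$ and $Z_2=\{u'\}$, and require the final state $\{0\}$.
- If $d\ge2$, use Lemma 3 with two gates of height $1$, having one leaf each, with offsets $u$ and $u'$. Join them at height $2$, and give each higher gate one child. If the two bottom gates are ANDs, set both leaves to $0$ and require $\beta=1$. If they are ORs, set both leaves to $1$ and require $\beta=0$.

The auxiliary offsets supply all the other offsets that these diagrams need.

Finally, apply (c) and (d) to the two literals of each variable, so that $B$ contains exactly one of them. This completes the fixed pairs. A clause is expressed by (c), with $Z$ the set of offsets of its literals. □

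**Theorem 5.** *Let $L\ge2$. Deciding whether a boolean template fits given boolean pairs is NP-complete. Deciding whether a grayscale template fits given integer-valued pairs is NP-hard.*

**Proof.** The boolean problem is in NP, and Lemma 5 reduces satisfiability to it.

For the grayscale problem, multiply each boolean pair by each of the numbers $L,L^2,\dots,L^{n+1}$, and add a pair of zero images. A boolean solution still fits. Conversely, let $\mathbf t$ fit, and let $\mu$ be its largest weight. Subtracting $\mu$ from all weights lowers every output by $(\ell_m-\ell_0)\mu$. This quantity is the output on the zero image, so it is $0$. We may therefore assume that $\mu=0$.

There are at most $n$ nonzero weights. So for some $\Lambda=L^j$, with $1\le j\le n+1$, no weight satisfies $-\Lambda<t_b\le-\Lambda/L$. On the pairs scaled by $\Lambda$, all intermediate values lie between $0$ and $\Lambda$. Hence the weights at most $-\Lambda$ may be replaced by $-\infty$ without effect.

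Replace the remaining weights by $0$. Each layer adds less than $\Lambda/L$ to the maximum change in the image, so the output changes by less than $\Lambda$. Both outputs take only the values $0$ and $\Lambda$, and so they are equal. The resulting boolean template fits the original pairs. □

We now show that no analogue of the $3P-2$ theorem holds when $L\ge2$, even if computing time is free. A *rule with $S$ bits and $R$ passes* is shown $P$ boolean pairs cyclically, in a fixed order, and stops after $R$ passes. It may be randomized and may do any computation on the current pair. It carries at most $S$ bits, including its weights, from one presentation to the next. Whenever a fitting boolean template exists, it must return one with probability at least $2/3$.

We use the set disjointness theorem [10], [13]. Two parties holding subsets of an $M$-element set must exchange $\Omega(M)$ bits to decide, with error probability at most $1/3$, whether the subsets meet. The passage from communication to storage is standard.

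**Theorem 6.** *Let $L\ge2$. For every large $P$ there are $n,N\le(\log P)^{O(1)}$ for which every such rule satisfies $RS=\Omega(P)$.*

**Proof.** Let $\nu=\lfloor\log_2(P/3)\rfloor$, and let two parties hold sets $X,X'\subseteq\{0,1\}^\nu$. Each lists the fixed pairs of Lemma 5. For every assignment outside its own set, it adds the pair of the clause that is false only at that assignment. For large $P$ each list has at most $P/2$ pairs, and they repeat pairs to reach a total of $P$.

The templates that fit both lists correspond to $X\cap X'$. The parties run the rule by exchanging at most $2R$ messages of $S$ bits. With $\nu+O(1)$ more bits, they check whether the result encodes an assignment in both sets. This decides disjointness, so $2RS+\nu+O(1)=\Omega(2^\nu)=\Omega(P)$. □

Thus a rule whose storage is polynomial in the image size needs $P^{2-o(1)}$ presentations on these data.

*Some general remarks.*

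The lower bounds also hold for two-dimensional images and square neighborhoods. On images that are constant along columns, a template acts only through the largest weight in each of its columns.

The data constructed here are adversarial, and the polynomials have large degrees that depend on $W$. The results do not say that a $3\times3$ template is hard to learn from natural scenes. They say that a general efficient guarantee for a longer cascade must restrict the data or the template, or else overcome the lower bounds' complexity assumptions. Theorem 6 has no such assumption.

## 5. Conclusions

We have classified the cascades of dilations and erosions with one shared invariant template. Fitting is polynomial for a single layer and NP-hard for every other reduced word, and only a single layer can be fitted in a bounded number of passes with storage polynomial in the image size. Prediction is polynomial for a single run, and is at least as hard as for DNF otherwise. The number $m$ of runs is the exact circuit depth of the boolean transform.

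One quantitative question remains. When $m>\max(2,d)$, we have placed prediction from entire boolean images between depths $\max(2,d)$ and $m$, but have not located it exactly. By Theorem 4(iii), this is the question of how much the other output pixels can help the learner.
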